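# Decoding Forecasts from Self-interested Experts: Scoring Rules without Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who cares about the decision that her forecast informs will usually misreport under an ordinary proper scoring rule. Boutilier's compensation rules restore honesty by tailoring her payment to her interests. We ask whether the decision maker can instead keep the ordinary rule, let the expert misreport, and recover her exact beliefs in equilibrium. We assume that the expert's interests are commonly known, and that she is uncertain enough about the decision maker's utility for her expected benefit to vary smoothly with the belief she induces.

For the logarithmic rule and other *steep* rules, with any number of outcomes, we characterize by a variational formula the only possible revealing equilibrium whose reporting map is a homeomorphism. It exists whenever the rule's modulus of strong convexity is at least four times a bound on the curvature of the expert's benefit. The constant four comes from Hardy's inequality, and we show that it cannot be lowered. We then consider logarithmic market scoring rules in which self-interested experts with conditionally independent signals each trade once. A subsidy that depends on neither the number of experts nor their signal distributions supports an equilibrium in which the decision maker learns the full posterior.

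## 1 Introduction

The people best placed to forecast an event often have something to gain from the decisions that depend on it. An engineer estimates the risk of her own project, and a supplier predicts demand for his own goods. A proper scoring rule does not make such experts honest, since a small lie costs little in score and may buy a good deal of influence.

Boutilier [3] formalized this problem and solved it with *compensation rules*, which deduct the expert's benefit from a proper score. He mentions an alternative: the decision maker might anticipate the distortion and adjust her response. He sets it aside, because the resulting Bayesian game would generally leave her unsure of what the expert believes. He also observes that hiding her policy weakens the incentive to lie without removing it.

A lie does no harm to the decision, however, if it can be inverted. We therefore ask: *when does an ordinary scoring rule, together with a hidden policy, reveal the expert's beliefs exactly?* The difficulty is circular. The decision maker's correction determines what the expert gains from each report, and this determines the distortion to be corrected. With three or more outcomes, the fixed point is a nonlinear partial differential equation whose solution must also be convex.

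Several lines of work bear on the question. Lovén and Tarkoma [12] show that, for a binary outcome and an approval decision, a principal who commits to a shifted threshold can decide optimally without compensation. Their optimal rules pool some beliefs, and their design results concern scalar types. Chen et al. [4] find separating equilibria in a two-trader market on a binary event, with finitely many signals and one trader who has a known outside incentive; see also Dimitrov and Sami [6]. When stakes are private, Wüthrich et al. [17] and Cowgill [5] prove impossibility results for mechanisms that ask only for a forecast. We accordingly keep Boutilier's basic assumption that the expert's interests are known.

Our game is a signaling game, and separation with one-dimensional types is well understood [11, 13, 15]. In particular, Bernheim [2] found a threshold of $1/4$ for separation in a one-dimensional quadratic model of conformity. This is the ancestor of our constant. In several dimensions, Quinzii and Rochet [14] reduce separation to finding a convex solution of a first-order equation when costs are linear in the signals, and Engers [7] works under a generalized single-crossing condition. We use the reduction to a convex potential. In our setting, though, the cost of a lie is an arbitrary steep score, and the expert's benefit may be nonmonotone, nonconvex and dependent on the outcome.

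We first show that the expert's equilibrium payoff is the value of an explicit optimal control problem, provided her reporting map is a homeomorphism. This yields uniqueness in that class and an exact test for existence (Theorem 7). The control problem involves running averages of forecasts, so its convexity is governed by Hardy's inequality. We deduce that a revealing equilibrium exists when the rule is four times as convex as the expert's benefit is curved (Theorem 10). For benefits that do not depend on the outcome, the same factor is necessary at every interior local maximum of the benefit (Theorem 12). Some uncertainty about the policy is needed: with a known policy and three outcomes, every steep rule can fail (Proposition 8).

Finally, Boutilier's market version of compensation uses a subsidy that grows linearly with the number of experts. We show that a fixed subsidy suffices if prices need only be decodable, when signals are conditionally independent and each expert trades once (Theorem 15).

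Sec. 2 gives background. Sec. 3 sets out the model and the characterization. Sec. 4 determines how much convexity is needed, Sec. 5 treats markets, and Sec. 6 concludes.

## 2 Background: Steep Scoring Rules

Let $\Delta$ be the set of distributions over outcomes $x_1,\dots,x_m$, and let $\Delta^\circ$ be those with full support. Write $e_j$ for the unit vectors and $\mathbf 1$ for the all-ones vector. A vector $H\in\mathbb R^m$ *supports* a function $\Psi$ at $p$ if $H\cdot q\le\Psi(q)$ throughout the domain of $\Psi$, with equality at $p$.

A scoring rule pays $S_j(r)$ for report $r$ when $x_j$ occurs. It is proper iff $S(r)$ supports some convex *cost function* $G$ at each $r$ [8].

**Definition 1.** A proper rule is *steep* if its cost function $G$ is continuous and strictly convex on $\Delta$, is differentiable on $\Delta^\circ$, and has no supporting vector at any boundary point of $\Delta$.

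The main example is the *log rule of weight $a>0$*, with $S_j(r)=a\log r_j$ and $G(p)=a\sum_jp_j\log p_j$.

We use some elementary facts about steep rules. The map $S$ is continuous and injective on $\Delta^\circ$, and $S_j(r)\le G(e_j)$. A limit of supporting vectors is a supporting vector, so any set of reports on which $S$ is bounded lies in a compact subset of $\Delta^\circ$. Hence $S^{-1}$ is continuous on the range of $S$. Also, two supporting vectors of the same function cannot differ by a nonzero multiple of $\mathbf 1$.

We need Hardy's inequality [10] with its boundary term, and include the standard proof.

**Lemma 2.** Let $f\ge0$ and $\omega$ be bounded measurable functions on $(0,1]$, with $\inf\omega>0$. Put
$$W(t)=\int_0^t\omega,\qquad F(t)=\frac1{W(t)}\int_0^tf\omega,\qquad A=\int_0^1F^2\omega,\qquad Z=W(1)F(1)^2 .$$
Then $2\int_0^1Ff\omega=A+Z$ and $A+2Z\le4\int_0^1f^2\omega$.

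*Proof.* Integrating $(WF^2)'=(2Ff-F^2)\omega$ gives the identity. The inequality follows from it and $2Ff\le F^2/2+2f^2$. ∎

## 3 Decoding a Self-interested Expert

### 3.1 Model Formulation

As in [3], a decision maker (DM) chooses among decisions $d_1,\dots,d_n$, and the outcome is observed whatever she chooses. An expert $E$ holds a private belief $p\in\Delta^\circ$. She receives *inherent utility* $b_{ij}$ if $d_i$ is taken and $x_j$ occurs. The vectors $b_i\in\mathbb R^m$ are commonly known.

DM's own utility may be private. It is independent of the outcome and of $E$'s information. Let $\pi_i(\hat p)$ be the probability, as $E$ sees it, that DM chooses $d_i$ when she acts optimally on belief $\hat p$. The *benefit function* is
$$\beta(\hat p)=\sum_i\pi_i(\hat p)\,b_i\in\mathbb R^m .$$
An expert who believes $p$ and induces $\hat p$ expects inherent utility $\beta(\hat p)\cdot p$. We call $\beta$ *outcome-independent* if $\beta=v\mathbf 1$ for a scalar function $v$.

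In the *logit model*, DM's utility is $u_{ij}+w\eta_i$. Here $u_{ij}\in[0,1]$ and $w>0$ are public, and the $\eta_i$ are private independent standard Gumbel variables. Then $\pi_i(\hat p)\propto\exp(u_i\cdot\hat p/w)$. In this model we assume $b_{ij}\in[0,\delta]$ for some $\delta>0$.

Our running example adapts the weather example of [3]. An organizer can hold a festival in a field, a marquee or a hall. Her public utilities in dry and wet weather are $(1,0)$, $(\frac12,\frac12)$ and $(0,1)$, and she has logit shocks. The forecaster earns $\delta$ if the marquee is hired, so she would like the weather to seem as uncertain as possible.

The game runs as follows. $E$ reports $r\in\Delta^\circ$ and is paid by $S$, with no compensation. DM forms a belief $\phi(r)\in\Delta$ and acts optimally on it. She needs no commitment to a policy, since her payment does not depend on her decision.

**Definition 3.** A *revealing equilibrium* is a reporting map $\rho:\Delta^\circ\to\Delta^\circ$ together with a decoder $\phi$ such that, for every $p\in\Delta^\circ$,
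$$\phi(\rho(p))=p\qquad\text{and}\qquad\rho(p)\in\arg\max_r\,[S(r)+\beta(\phi(r))]\cdot p .$$
It is *regular* if $\rho$ is a homeomorphism of $\Delta^\circ$ onto itself.

In a revealing equilibrium DM decides exactly as if she knew $p$. A regular one uses every report, so it does not rest on beliefs about reports that are never made. Neither notion depends on the distribution of $p$.

Given a revealing equilibrium, put $H_p=S(\rho(p))+\beta(p)$ and call $\Psi(p)=H_p\cdot p$ its *net score*. Type $p$ can imitate any type $q$, so $\Psi(p)=\max_qH_q\cdot p$. Thus $\Psi$ is convex and bounded, and $H_p$ supports it at $p$. In the language of [3], $S\circ\rho$ is a proper compensation rule, which the expert builds for herself by misreporting.

### 3.2 The Equilibrium Net Score

In this subsection $S$ is steep and $\beta$ is continuous on $\Delta$. For a nonzero $y\in\mathbb R^m_+$, write $|y|=\sum_jy_j$. We extend $\beta$, $\rho$ and $H$ by evaluating them at $y/|y|$, and we set $\Psi(y)=|y|\Psi(y/|y|)$.

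A *path* is a Lipschitz curve $y_t$ that starts at $y_0=0$ and has velocity $r_t\in\Delta$. Hence $|y_t|=t$, and $y_t/t$ is the running average of the forecasts $r_t$.

**Definition 4.** Let $c(y,r)=G(r)+\beta(y)\cdot r$. The *cost* of a path is $J=\int c(y_t,r_t)\,dt$, and $\Phi(y)$ is the infimum of the costs of paths ending at $y$. For $p\in\Delta$, this reads
$$\Phi(p)=\inf\left\{\int_0^1\Big[G(r_t)+\beta\Big(\frac1t\int_0^tr_s\,ds\Big)\cdot r_t\Big]dt\ :\ \int_0^1r_t\,dt=p\right\}.\tag{1}$$

Rescaling time shows that $\Phi$ is homogeneous of degree one. When $\beta=0$, Jensen's inequality gives $\Phi=G$ on $\Delta$. We relate $\Phi$ to equilibria by dynamic programming arguments of the kind found in [1].

**Lemma 5.** The infimum in (1) is attained, and $\Phi$ is lower semicontinuous on $\Delta$. If $\Phi$ is convex on $\Delta^\circ$, it is convex on $\Delta$.

*Proof.* The admissible velocities form a weakly compact subset of $L^2$. If $r^k\to r$ weakly, then $y^k_t\to y_t$ for each $t$, so $\beta(y_t^k)\to\beta(y_t)$ in $L^2$. The second term of $J$ therefore converges. The first term is convex and norm-continuous, hence weakly lower semicontinuous. This proves the first two claims.

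Fix $q\in\Delta^\circ$. The cost of the path with velocity $(1-\varepsilon)r_t+\varepsilon q$ tends to the original cost as $\varepsilon\to0$, by bounded convergence. With lower semicontinuity, this gives $\Phi(p)=\lim_{\varepsilon\to0}\Phi((1-\varepsilon)p+\varepsilon q)$, which proves the last claim. ∎

**Lemma 6.** Suppose $H$ supports $\Phi$ at $p\in\Delta$. Then $p\in\Delta^\circ$, $H$ is the only supporting vector at $p$, and $H=S(\bar r)+\beta(p)$ for some $\bar r\in\Delta^\circ$.

*Proof.* Fix an optimal path to $p$. Extending it for time $\varepsilon$ at any velocity $r\in\Delta$ gives
$$\varepsilon H\cdot r\le\Phi(p+\varepsilon r)-\Phi(p)\le\varepsilon\,c(p,r)+o(\varepsilon).$$
So $(H-\beta(p))\cdot r\le G(r)$ for all $r\in\Delta$.

Let $\bar r_\varepsilon$ be the average velocity of the optimal path on $[1-\varepsilon,1]$. By Jensen's inequality and the continuity of $\beta$,
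$$\varepsilon H\cdot\bar r_\varepsilon\ge\Phi(p)-\Phi(y_{1-\varepsilon})\ge\int_{1-\varepsilon}^1c(y_t,r_t)\,dt\ge\varepsilon\,c(p,\bar r_\varepsilon)-o(\varepsilon).$$
Let $\bar r$ be a limit point of $\bar r_\varepsilon$ as $\varepsilon\to0$. Then $H-\beta(p)$ supports $G$ at $\bar r$. By steepness, $\bar r\in\Delta^\circ$ and $H-\beta(p)=S(\bar r)$.

The point $\bar r$ was chosen without reference to $H$, so $H$ is unique. If $p_j=0$, the $j$th coordinate of the velocity vanishes almost everywhere. This forces $\bar r_j=0$, which is impossible. ∎

**Theorem 7.** Let $S$ be steep and $\beta$ continuous.

(a) The net score of every revealing equilibrium satisfies $\Psi\le\Phi$.

(b) If $\Phi$ is convex, then it is differentiable on $\Delta^\circ$, and
$$S(\rho(p))=\nabla\Phi(p)-\beta(p)\tag{2}$$
defines a continuous map $\rho$ of $\Delta^\circ$ onto itself. If $\rho$ is also injective, then $(\rho,\rho^{-1})$ is a regular revealing equilibrium with net score $\Phi$.

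(c) If $\beta$ is Lipschitz, every regular revealing equilibrium arises as in (b). In particular, there is at most one.

*Proof.* (a) Consider any Lipschitz curve $y_t$ in the open orthant with velocity $r_t\in\Delta$. The function $t\mapsto\Psi(y_t)$ is locally Lipschitz. For fixed $t$, the function $s\mapsto\Psi(y_s)-H_{y_t}\cdot y_s$ has a minimum at $s=t$. Hence, almost everywhere,
$$\frac d{dt}\Psi(y_t)=H_{y_t}\cdot r_t=[S(\rho(y_t))+\beta(y_t)]\cdot r_t\le c(y_t,r_t),\tag{3}$$
with equality if $r_t=\rho(y_t)$.

Given a path to $p\in\Delta^\circ$, replace its velocity by $(1-\varepsilon)r_t+\varepsilon p$. The new path lies in the open orthant for $t>0$. Integrating (3) and letting $\varepsilon\to0$ gives $\Psi(p)\le J$.

(b) A convex $\Phi$ has a supporting vector at each $p\in\Delta^\circ$. By Lemma 6 it is unique, so $\Phi$ is continuously differentiable there. The same lemma shows that (2) defines $\rho$, and $\rho$ is continuous because $S^{-1}$ is.

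To see that $\rho$ is onto, fix $r\in\Delta^\circ$ and consider the correspondence
$$T(p)=\arg\max_{q\in\Delta}\big\{[S(r)+\beta(p)]\cdot q-\Phi(q)\big\},\qquad p\in\Delta .$$
Since $\Phi$ is convex and lower semicontinuous, $T$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $p$. Then $S(r)+\beta(p)-k\mathbf 1$ supports $\Phi$ at $p$ for some scalar $k$. By Lemma 6, $p\in\Delta^\circ$ and $S(r)-k\mathbf 1=S(\rho(p))$. So $k=0$ and $r=\rho(p)$.

If $\rho$ is injective, it is a homeomorphism by invariance of domain. Every report equals $\rho(q)$ for some $q$, and earns type $p$ the payoff $\nabla\Phi(q)\cdot p$. This is at most $\Phi(p)$, with equality at $q=p$.

(c) Take a regular revealing equilibrium. Then $H$ is continuous, so $H=\nabla\Psi$. Fix $p\in\Delta^\circ$. By Peano's theorem we may solve $\dot y_t=\rho(y_t)$ backward from $y_1=p$, within the open orthant, on a maximal interval $(t_0,1]$. Along this curve $|y_t|=t$, and (3) is an equality.

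Suppose $t_0>0$. The function $\beta$ is Lipschitz on $\{|y|\ge t_0\}$. Applying (3) to the shifted curve $y_t+\varepsilon e_j$ therefore gives
$$\Psi(p+\varepsilon e_j)-\Psi(y_t+\varepsilon e_j)\le\Psi(p)-\Psi(y_t)+C\varepsilon,$$
with $C$ independent of $t\in(t_0,1]$ and $\varepsilon>0$. Letting $\varepsilon\to0$ shows that $H_{y_t}\ge H_p-C\mathbf 1$.

Thus $S(\rho(y_t))$ is bounded below, and it is always bounded above. So $\rho(y_t)$ stays in a compact subset of $\Delta^\circ$. By regularity, so does $y_t/t$. The solution then extends beyond $t_0$, a contradiction.

Hence $t_0=0$, and the curve is a path of cost $\Psi(p)$. With (a), this gives $\Psi=\Phi$ on $\Delta^\circ$. So $\Phi$ is convex by Lemma 5, and $\rho$ satisfies (2). ∎

For Lipschitz $\beta$, the regular equilibrium is therefore the best revealing equilibrium for every type of expert. It is the counterpart here of Riley's least-cost separating outcome [15].

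## 4 Policy Uncertainty and Convexity

### 4.1 A Known Policy

If $E$ knows DM's utility, $\beta$ generally jumps at the decision boundaries. With two outcomes and two decisions, a shifted threshold can still produce optimal decisions [12]. This fails where three decision regions meet, however small the bias. A similar obstruction is known in strategic classification [16].

**Proposition 8.** Let $m=n=3$. Let DM's utility be $1$ if $i=j$ and $0$ otherwise, and let $E$ receive $\delta>0$ if $d_1$ is taken. For any steep rule, there is no map from reports to lotteries over decisions under which every $p\in\Delta^\circ$ has a best report that leads only to optimal decisions.

*Proof.* Suppose there is one. Let $\rho(p)$ be that best report and $H_p$ its vector of net payoffs. The net score $\Psi$ is convex, is supported by $H_p$ at $p$, and satisfies $\Psi\ge G$.

Where $p_1<\max(p_2,p_3)$, decision $d_1$ is not taken, so $\Psi=G$. By continuity this also holds at the uniform distribution $o$. Any vector $H$ supporting $\Psi$ at $o$ therefore satisfies $H\cdot z\le S(o)\cdot z$ for all zero-sum $z$ with $z_1<\max(z_2,z_3)$. These directions include both $z$ and $-z$ for every zero-sum $z$ near $(0,1,-1)$. Hence $H=S(o)$, and so $H_p\to S(o)$ as $p\to o$.

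But if $p_1>\max(p_2,p_3)$ and $r=\rho(p)$, then
$$(H_p-S(o))\cdot r=G(r)+\delta-S(o)\cdot r\ge\delta,$$
a contradiction. ∎

### 4.2 An Uncertain Policy

We return to continuous $\beta$. Given two paths $y^0,y^1$ that end at distinct points $p^0,p^1\in\Delta$, write
$$y^\theta=(1-\theta)y^0+\theta y^1,\qquad K(\theta)=J(y^\theta),\qquad h_t=r^1_t-r^0_t,\qquad z=p^1-p^0 .$$
The path $y^\theta$ has velocity $r^\theta=r^0+\theta h$ and ends at $p^\theta=p^0+\theta z$. The function $K$ is continuous on $[0,1]$.

**Lemma 9.** Let $S$ be steep and $\beta$ continuous. Suppose that $K$ is convex for every such pair of paths. Suppose also that, whenever $p^0,p^1\in\Delta^\circ$, its one-sided derivatives satisfy
$$K'(1)-K'(0)>[\beta(p^1)-\beta(p^0)]\cdot z .$$
Then a regular revealing equilibrium exists.

*Proof.* Take both paths optimal. Then $\Phi(p^\theta)\le K(\theta)$, with equality at $\theta=0$ and $\theta=1$. Hence $\Phi$ is convex, and for interior endpoints
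$$[\nabla\Phi(p^1)-\nabla\Phi(p^0)]\cdot z\ge K'(1)-K'(0).$$
If $\rho(p^0)=\rho(p^1)$, the left side would equal $[\beta(p^1)-\beta(p^0)]\cdot z$ by (2). So $\rho$ is injective, and Theorem 7(b) applies. ∎

Fix any norm on zero-sum vectors. We call $G$ *$\mu$-convex* if $\theta\mapsto G(p+\theta z)-\frac\mu2\theta^2\|z\|^2$ is convex along every segment in $\Delta$.

**Theorem 10.** Let $S$ be steep with a $\mu$-convex cost function. Let $\beta$ be twice continuously differentiable on $\Delta$. Suppose $\lambda\ge0$ and $\kappa>0$ satisfy
$$|D\beta(p)[z]\cdot z'|\le\lambda\|z\|\|z'\|,\qquad D^2\beta_j(p)[z,z]\ge-\kappa\|z\|^2$$
for all $p$, all $j$, and all zero-sum $z,z'$. If
$$\mu\ge4(\lambda+\kappa),$$
then there is exactly one regular revealing equilibrium, and it is given by (1) and (2).

For outcome-independent benefits we may take $\lambda=0$.

*Proof.* Let $g_t=\frac1t\int_0^th_s\,ds$. Apply Lemma 2 with $\omega=1$ and $f(t)=\|h_t\|$, so that $\|g_t\|\le F(t)$ and $\|z\|^2\le Z$. With derivatives of $\beta$ evaluated at $y_t^\theta/t$,
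$$\frac{d^2}{d\theta^2}\big[\beta(y^\theta_t)\cdot r^\theta_t\big]=D^2\beta[g_t,g_t]\cdot r_t^\theta+2D\beta[g_t]\cdot h_t\ge-\kappa F^2-2\lambda Ff .$$
Therefore, in the sense of distributions,
$$K''\ge\mu\int_0^1f^2-\kappa A-\lambda(A+Z)\ge\Big(\frac\mu4-\kappa-\lambda\Big)A+\Big(\frac\mu2-\lambda\Big)Z\ge(\lambda+2\kappa)\|z\|^2 .$$
Since $[\beta(p^1)-\beta(p^0)]\cdot z\le\lambda\|z\|^2$, Lemma 9 gives existence. Theorem 7(c) gives uniqueness. ∎

**Corollary 11.** In the logit model, with any numbers of outcomes and decisions, the log rule has exactly one regular revealing equilibrium whenever $a\ge\delta(w^{-1}+w^{-2})$.

*Proof.* Use the $L_1$-norm. The log rule is $a$-convex, because $\sum_jz_j^2/p_j\ge\|z\|_1^2$ by the Cauchy–Schwarz inequality.

Fix a zero-sum $z$, draw $i$ from $\pi(p)$, and put $Y=u_i\cdot z/w$. Then $|Y|\le\|z\|_1/(2w)$. Differentiating the logit probabilities gives
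$$D\beta_j[z]=\operatorname{Cov}(Y,b_{ij}),\qquad D^2\beta_j[z,z]=\mathbb E\big[(Y-\mathbb EY)^2(b_{ij}-\mathbb Eb_{ij})\big].$$
Hence
$$|D\beta_j(p)[z]|\le\lambda\|z\|_1,\qquad|D^2\beta_j(p)[z,z]|\le\kappa\|z\|_1^2\tag{4}$$
hold with $\lambda=\delta/(4w)$ and $\kappa=\delta/(4w^2)$. These imply the hypotheses of Theorem 10. ∎

A single payment rule thus serves every expert whose known stakes lie in $[0,\delta]$. Only the decoder changes from one expert to another.

### 4.3 The Constant Four

The next result applies to all revealing equilibria, regular or not.

**Theorem 12.** Let $S$ be steep, and let $\beta=v\mathbf 1$ with $v$ continuous. Suppose $v$ has a local maximum at $p\in\Delta^\circ$, and that $G$ and $v$ are twice continuously differentiable near $p$. If a revealing equilibrium exists, then
$$D^2G(p)[z,z]+4D^2v(p)[z,z]\ge0\qquad\text{for all zero-sum }z .$$

*Proof.* We first show that type $p$ is honest. Suppose $r=\rho(p)\ne p$. Choose $q$ strictly between $p$ and $r$, close enough to $p$ that $v(q)\le v(p)$. The linear function defined by $H_q-H_p$ is nonpositive at $p$ and nonnegative at $q$. It is therefore nonnegative at $r$. But $\rho(q)\ne r$, so strict convexity of $G$ gives
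$$(H_q-H_p)\cdot r=S(\rho(q))\cdot r-G(r)+v(q)-v(p)<0 .$$
Hence $\rho(p)=p$ and $\Psi(p)=G(p)+v(p)$. By Theorem 7(a), no path to $p$ costs less than $G(p)+v(p)$.

Now fix $\tau>0$. Let $g(t)=t^{-1/2}\sin(\tau\log(1/t))$ on $[e^{-\pi/\tau},1]$, and let $g=0$ elsewhere. The function $h=(tg)'$ is bounded and has integral zero. Substituting $s=\log(1/t)$ gives
$$\int_0^1g^2=\frac\pi{2\tau},\qquad\int_0^1h^2=\int_0^{\pi/\tau}\Big(\tfrac12\sin\tau s-\tau\cos\tau s\Big)^2ds=\Big(\frac14+\tau^2\Big)\frac\pi{2\tau}.$$
For small $\varepsilon$, the velocity $p+\varepsilon h(t)z$ defines a path to $p$ with running average $p+\varepsilon g(t)z$. The first-order terms in its cost vanish, because $\int h=0$ and $Dv(p)=0$. The cost is
$$G(p)+v(p)+\frac{\pi\varepsilon^2}{4\tau}\Big[\Big(\frac14+\tau^2\Big)D^2G(p)[z,z]+D^2v(p)[z,z]\Big]+o(\varepsilon^2).$$
The bracket must be nonnegative. Letting $\tau\to0$ proves the claim. ∎

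The two bounds meet in our running example, so the constant in Theorem 10 cannot be lowered.

**Corollary 13.** In the festival example, the log rule has a revealing equilibrium iff $a\ge2\delta/(9w^2)$.

*Proof.* Write $p=(\frac12+x,\frac12-x)$ and use the norm $|x|$. Then $v=\delta/(1+2\cosh(x/w))$. Differentiating gives
$$G''\ge4a,\qquad-v''\le\frac\delta{w^2}\cdot\frac{2\cosh(x/w)}{(1+2\cosh(x/w))^2}\le\frac{2\delta}{9w^2}.$$
All these inequalities are equalities at $x=0$, where $v$ is maximal. Apply Theorems 10 and 12. ∎

This measures what is lost by giving up compensation. By Boutilier's characterization [3], a proper compensation rule with expected payment $G$ exists iff $G+v$ is convex. At a maximum of $v$, decoding imposes the corresponding condition on $G+4v$.

**Remark 14.** Rules of bounded slope, such as the quadratic rule, can fail at every weight. The reason is the one identified by Kartik [11]: the highest types run out of room to exaggerate. Identify a binary belief with a number $p\in(0,1)$, and suppose $v'\ge v_0>0$. In a revealing equilibrium, $\sigma(p)=G'(\rho(p))$ is nondecreasing. For $p<q$, the incentive constraint of type $p$ gives
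$$v(q)-v(p)\le(\rho(q)-p)\,[\sigma(q)-\sigma(p)]\le(1-p)\,[\sigma(q)-\sigma(p)] .$$
Along the sequence $p=1-2^{-k}$, the slope $\sigma$ rises by at least $v_0/2$ at each step. So $G'$ is unbounded.

## 5 Market Scoring Rules

Now let $N$ experts and DM share a prior in $\Delta^\circ$. Expert $k$ observes a signal $s_k$ with density $\ell^k_j(s_k)>0$ under outcome $x_j$. The signals are independent given the outcome, and their distributions are commonly known. Each expert has her own commonly known inherent utilities, and hence her own benefit function.

DM runs Hanson's logarithmic market scoring rule [9] from the uniform price. The experts trade once each, publicly and in a fixed order. An expert who moves the price from $r'$ to $r$ receives $S(r)-S(r')$. After the last trade, DM decides. Her total payment is at most $a\log m$.

An early expert now influences DM through the inferences of all later experts. Bayesian updating can greatly magnify a small change in beliefs, so the bounds (4) need not pass to the benefit function that she effectively faces. We therefore apply Hardy's inequality separately for each realization of the later signals.

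**Theorem 15.** In the market above, suppose that every expert's benefit function is twice continuously differentiable and satisfies (4) for all zero-sum $z$. If
$$a>26\lambda+16\kappa,$$
then there is a Bayes–Nash equilibrium in which DM learns the posterior given all $N$ signals and acts optimally on it. In the logit model, a subsidy of $\delta(7w^{-1}+4w^{-2})\log m$ therefore suffices, for every $N$ and all such signal distributions.

*Proof.* Write $\circ$ for the coordinatewise product. Fix expert $k$, with benefit function $\beta$. Let $s$ denote the signals of the later experts and $\ell_j(s)$ their joint density under $x_j$. Define
$$\bar\beta_j(y)=\int\ell_j(s)\,\beta_j(\ell(s)\circ y)\,ds,$$
with $\bar\beta=\beta$ for the last expert. This function is continuous on $\Delta$ by dominated convergence. We first show that $\bar\beta$ satisfies the hypotheses of Lemma 9, and then assemble the equilibrium.

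*(A) Derivatives off the simplex.* For a nonzero $y\in\mathbb R^m_+$ and a direction $g$, put $\tau=\sum_jg_j/|y|$ and $\zeta=(g-\tau y)/|y|$. Then
$$\frac{y+\varepsilon g}{|y+\varepsilon g|}=\frac y{|y|}+\frac{\varepsilon}{1+\varepsilon\tau}\,\zeta .$$
The vector $\zeta$ has zero sum, $\|\zeta\|_1\le2\|g\|_1/|y|$, and $|\tau|\le\|g\|_1/|y|$. By (4), the extension of $\beta$ to the orthant satisfies
$$|D\beta_j(y)[g]|\le2\lambda\frac{\|g\|_1}{|y|},\qquad|D^2\beta_j(y)[g,g]|\le4(\lambda+\kappa)\frac{\|g\|_1^2}{|y|^2}.\tag{5}$$

*(B) Convexity of $K$.* Take two paths as in Sec. 4.2, and let $0<\theta<1$. Put
$$I(\theta)=\int_0^1\sum_j\frac{h_{t,j}^2}{r^\theta_{t,j}}\,dt,$$
with $0/0=0$. This is at most $\min(\theta,1-\theta)^{-2}$. The scoring term of $K$ has second derivative $aI(\theta)$.

Let a tilde denote coordinatewise multiplication by $\ell(s)$. The benefit term of $K$ equals $\int M_s(\theta)\,ds$, where
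$$M_s(\theta)=\int_0^1\beta(\tilde y_t^\theta)\cdot\tilde r_t^\theta\,dt .$$
With $\tilde g_t=\int_0^t\tilde h$,
$$M_s''(\theta)=\int_0^1\Big(D^2\beta(\tilde y^\theta_t)[\tilde g_t,\tilde g_t]\cdot\tilde r^\theta_t+2D\beta(\tilde y^\theta_t)[\tilde g_t]\cdot\tilde h_t\Big)dt .$$
Apply Lemma 2 with $\omega=|\tilde r^\theta_t|$ and $f=\|\tilde h_t\|_1/\omega$. Then $W(t)=|\tilde y_t^\theta|$ and $\|\tilde g_t\|_1/|\tilde y^\theta_t|\le F(t)$. By (5),
$$|M_s''|\le4(\lambda+\kappa)A+2\lambda(A+Z)\le(24\lambda+16\kappa)\int_0^1f^2\omega .$$
The Cauchy–Schwarz inequality gives $f^2\omega\le\sum_j\ell_j(s)h_{t,j}^2/r^\theta_{t,j}$. These bounds justify differentiating under the integral over $s$. Since each $\ell_j$ integrates to one,
$$K''(\theta)\ge(a-24\lambda-16\kappa)\,I(\theta)\ge(a-24\lambda-16\kappa)\sum_j\frac{z_j^2}{p^\theta_j}.\tag{6}$$
The last step is Cauchy–Schwarz in $t$. In particular, $K$ is convex.

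*(C) The derivative condition.* For interior endpoints, (5) and Cauchy–Schwarz give
$$\frac d{d\theta}\,\bar\beta(p^\theta)\cdot z=\int D\beta(\tilde p^\theta)[\tilde z]\cdot\tilde z\,ds\le2\lambda\int\frac{\|\tilde z\|_1^2}{|\tilde p^\theta|}\,ds\le2\lambda\sum_j\frac{z_j^2}{p_j^\theta}.$$
Integrate this and (6) over $\theta$. Since $a-24\lambda-16\kappa>2\lambda$, Lemma 9 applies. Let $\rho_k$ be the regular equilibrium reporting map that it provides for $\bar\beta$.

*(D) The market equilibrium.* Let $\hat p_0$ be the prior. After expert $k$ sets price $r$, let everyone else adopt the public belief $\hat p_k=\rho_k^{-1}(r)$. Expert $k$ forms the belief $p\propto\ell^k(s_k)\circ\hat p_{k-1}$ and sets the price $\rho_k(p)$. DM acts optimally on $\hat p_N$. By induction, on the path of play $\hat p_k$ is the posterior given $s_1,\dots,s_k$.

Suppose expert $k$ sets an arbitrary price $r$ while the others follow these strategies. DM's final belief is then proportional to $\ell(s)\circ\rho_k^{-1}(r)$. By conditional independence, the expert's expected payoff is
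$$[S(r)+\bar\beta(\rho_k^{-1}(r))]\cdot p,$$
less a term fixed by the previous price. By the choice of $\rho_k$, this is maximized at $r=\rho_k(p)$.

For the logit model, substitute $\lambda=\delta/(4w)$ and $\kappa=\delta/(4w^2)$. ∎

If each signal can produce every belief in $\Delta^\circ$, no price lies off the path of play. Otherwise unused prices are decoded by the same formula, possibly as beliefs that no signal produces.

No expert gains by staying out of this market. Leaving the price unchanged is one of her reports, and it is decoded like any other. She may nevertheless lose money in expectation, so the equilibrium need not meet the weak or strong participation constraints of [3]. Its prices are also not truthful. The theorem shows that a growing subsidy is unnecessary for optimal *decisions*, and makes no claim about the cost of truthful reports.

## 6 Concluding Remarks

When the expert's interests are known and the decision maker's policy is smoothly uncertain, a sufficiently convex steep rule can do the work of a compensation rule. The expert misreports, but in the regular equilibrium no information is lost. For one expert, the required convexity is governed by the constant in Hardy's inequality. In a market with conditionally independent signals, it does not grow with the number of experts.

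Our results do not exclude pooling equilibria, and this raises a question about learning. If beliefs are Bayesian posteriors, the equilibrium decoder is the expert's calibration curve, since $\phi(r)$ is the distribution of the outcome given report $r$. It would be useful to know whether repeated recalibration converges to the regular equilibrium. If so, a track record could replace knowledge of the expert's interests.

Two other questions remain. Corollary 13 shows that the order $\delta/w^2$ of the weight in Theorem 15 is necessary for small $w$, but we have not optimized the market constants. We also do not know how much information can be recovered when the weight falls below the threshold.
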